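# On the Statistical Cost of Exact F-measure Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction that maximizes the expected F-measure of $m$ binary labels is determined by $m$ parameters if the labels are independent, and by about $m^2$ parameters in general. This suggests that the exact algorithm for the general case, the General F-measure Maximizer (GFM), needs more data than methods that assume independence. This article asks how much more. Let $\delta$ be the optimal expected F-measure. We show that the worst-case regret of GFM on $n$ observations, over all $m$ and all distributions, is of order $(1-\delta)\min\{\delta,\sqrt{\delta\ln(e/\delta)/n}\}$. No method has a smaller order, even if the labels are promised to be independent. At both ends of the range of $\delta$, the leading constants agree as well. As $\delta\to0$, securing a fraction $\eta$ of the optimum takes $(2+o(1))\ln(1/\delta)/(\delta(\eta-1-\ln\eta))$ observations, with or without independence. As $\delta\to1$, for every odd $n\ne3$, both regrets are governed by the classical constant of the binary $n$-nearest-neighbor rule. The main tool is an exponential inequality that holds for all $2^m$ predictions at once and does not involve $m$.

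**Keywords:** F-measure, regret, sample complexity, minimax analysis, label dependence, multi-label classification

## 1. Introduction

The F-measure came to machine learning from information retrieval. It is a standard way of scoring a predicted set of labels in multi-label classification, segmentation and other structured tasks. Write $|\mathbf y|$ for the number of ones in $\mathbf y\in\{0,1\}^m$. The F-measure of a prediction $\mathbf h\in\{0,1\}^m$ is

$$F(\mathbf y,\mathbf h)=\frac{2\sum_{i=1}^m y_ih_i}{|\mathbf y|+|\mathbf h|},$$

with $0/0=1$. In the decision-theoretic view, the label vector is a random variable $\mathbf Y$ with distribution $P$, and one seeks a maximizer $\mathbf h_F$ of $U(\mathbf h)=\mathbb E F(\mathbf Y,\mathbf h)$. Following Waegeman et al. (2014), we write $\delta(P)=U(\mathbf h_F)$ and regard this number as the strength of the signal.

Two kinds of algorithms compute $\mathbf h_F$. For independent labels, the $m$ marginal probabilities suffice (Lewis, 1995; Jansche, 2007; Ye et al., 2012). For arbitrary distributions, the General F-measure Maximizer (Dembczyński et al., 2011; Waegeman et al., 2014) uses $P(\mathbf 0)$ and the $m^2$ quantities $\Delta_{ik}=\mathbb E[2Y_i/(|\mathbf Y|+k)]$. The quadratic count is inherent in the measure: Zhang (2026) showed that every calibrated convex surrogate has dimension $\Omega(m^2)$.

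In practice, these parameters are often estimated by counting over $n$ label vectors, such as the neighbors of a query or draws from a probabilistic model. Waegeman et al. (2014, Section 5) therefore present the choice of algorithm as a trade-off: GFM is exact, but it has many more parameters to estimate. Gasse and Aussem (2016) reduce the number of parameters under partial independence. The size of the statistical cost does not seem to have been determined. We ask:

> How many more observations does GFM need than the best method that is entitled to assume independence?

We make the comparison unfavorable to GFM. It must cope with every distribution. Its competitor may be any method, is told $\delta(P)$, and is tested only on independent labels. Nevertheless, the two worst-case regrets are within a universal constant factor for every sample size and signal strength. For weak signals their ratio tends to one, uniformly in $n$. For strong signals it tends to one for every odd $n\neq3$.

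The earlier guarantees that we know of depend on $m$. Hoeffding's inequality gives a regret of $O(\sqrt{m/n})$ by a union bound over predictions, or $O(\sqrt{\ln(2m)/n})$ by a union bound over the numbers $k\Delta_{ik}$. Alqithami (2026, Appendix G) gives a finite-simulation guarantee for GFM based on the boundedness of $F$. For learning with features, the bounds of Nowak-Vila et al. (2019) and Zhang et al. (2020) have constants that grow with $m$. For the related Jaccard distance, Carmel and Krauthgamer (2025) show that $O(\epsilon^{-2}\ln(m/\epsilon))$ uniform samples form a stable coreset.

A first bound free of $m$, Theorem 4.1 below, follows quickly from two known ideas. These are the positive semidefiniteness of $F$ (Gower, 1971; Gower and Legendre, 1986) and decoding from an estimated mean in a Hilbert space (Ciliberto et al., 2016). That argument has the wrong order for weak signals and gives neither leading constant. The main contributions here are the exponential inequality of Theorem 4.2, the sharp regret bounds, and the matching lower bounds under independence.

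Section 2 defines the two regrets and states the main theorem. Section 3 treats methods that assume independence, and Section 4 treats GFM. Section 5 draws consequences for multi-label classification, and Section 6 discusses extensions and limits. The longer proofs are collected in an appendix.

## 2. Framework and Main Result

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent draws from $P$, and put

$$\hat U(\mathbf h)=\frac1n\sum_{j=1}^nF(\mathbf Y_j,\mathbf h).$$

When its parameters are estimated by counting, GFM returns a maximizer $\hat{\mathbf h}$ of $\hat U$. Ties may be broken in any way. The regret of a prediction is $R(\mathbf h)=\delta(P)-U(\mathbf h)$. Throughout, $0<\delta<1$ and $z_+=\max\{z,0\}$.

**Definition 2.1** *The worst-case regret of GFM at signal strength $\delta$ is*

$$G_n(\delta)=\sup_m\ \sup_{P:\ \delta(P)=\delta}\ \mathbb E R(\hat{\mathbf h}),$$

*where $P$ ranges over all distributions on $\{0,1\}^m$.*

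**Definition 2.2** *The minimax regret under independence is*

$$I_n(\delta)=\sup_m\ \inf_A\ \sup_{P\text{ product}:\ \delta(P)=\delta}\ \mathbb E R\big(A(\mathbf Y_1,\dots,\mathbf Y_n)\big).$$

*Here $A$ ranges over all randomized rules, which may depend on $m$, $n$ and $\delta$. An empty supremum is zero.*

Clearly $I_n(\delta)\le G_n(\delta)$. Two functions describe the limits of these quantities. First, for $a>0$ let $r(a)\in(0,1)$ be the solution of

$$\kappa(r)=a,\qquad\text{where}\quad\kappa(x)=-x-\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j}.$$

Second, for odd $n$ let

$$e_n(q)=\Pr\big(\mathrm{Bin}(n,q)>n/2\big),\qquad \alpha_n=\sup_{0<q<1/2}\frac{(1-2q)\,e_n(q)}{q}.$$

In binary classification, $1+\alpha_n$ is the worst ratio of the limiting $n$-nearest-neighbor error to the Bayes error (Cover and Hart, 1967; Devroye, 1981). One has $\alpha_1=1$, $\alpha_3\approx0.316$, $\alpha_5\approx0.218$ and $\sqrt n\,\alpha_n\to0.3399\ldots$

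**Theorem 2.3**

*(a) There is a universal $c_0>0$ such that, for all $n$ and $\delta$,*

$$c_0\,\omega_n(\delta)\le I_n(\delta)\le G_n(\delta)\le8\,\omega_n(\delta),\qquad \omega_n(\delta)=(1-\delta)\min\Big\{\delta,\sqrt{\frac{\delta\ln(e/\delta)}{n}}\Big\}.$$

*(b) As $\delta\to0$, uniformly in $n\ge1$, both $I_n(\delta)$ and $G_n(\delta)$ equal*

$$(1+o(1))\ \delta\ r\Big(\frac{2\ln(1/\delta)}{n\delta}\Big).$$

*(c) For each fixed odd $n\ne3$, as $\delta\to1$, both $I_n(\delta)$ and $G_n(\delta)$ equal $(\alpha_n+o(1))(1-\delta)$.*

Since $r$ is continuous and strictly increasing, part (b) can be solved for $n$.

**Corollary 2.4** *Fix $\eta\in(0,1)$ and let $\delta\to0$. The least $n$ with $G_n(\delta)\le(1-\eta)\delta$ and the least $n$ with $I_n(\delta)\le(1-\eta)\delta$ are both*

$$\frac{2+o(1)}{\eta-1-\ln\eta}\cdot\frac{\ln(1/\delta)}{\delta}.$$

For weak signals, then, a promise of independence does not save even a fixed percentage of the observations.

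## 3. Methods Based on Label Independence

With many independent labels, an optimal prediction essentially selects the labels whose marginal probability exceeds $\delta/2$ (compare Zhao et al., 2013; Lipton et al., 2014). Our hard distributions have many labels on either side of this threshold. They also have a block of labels that are always present, whose size sets $\delta(P)$ to the required value. Hiding good labels among slightly worse ones is a familiar device in variable selection (see, e.g., Butucea et al., 2018). The following lemma reduces the analysis to a single label.

**Lemma 3.1** *Let $\tau=\delta/2$, $0<q<\tau<p<1$ and $0<w<1$. Let $\Theta$ equal $p$ with probability $w$ and $q$ otherwise. Given $\Theta$, let $T\sim\mathrm{Bin}(n,\Theta)$. Put*

$$\hat\Theta=\mathbb E[\Theta\mid T],\qquad\mu=\mathbb E\Theta,\qquad b=w(p-\tau),$$

*and suppose that $b<\tau\mu$. If $g\in(0,\tau)$ satisfies*

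$$g\,\frac{\mu-2b}{1-\delta}+\mathbb E(\hat\Theta-\tau+g)_+\le b,\tag{1}$$

*then $I_n(\delta)\ge2g$.*

Three choices of the parameters give all the lower bounds that we need.

**Theorem 3.2**

*(i) For all $n$ and $\delta$, $\ I_n(\delta)\ge\delta^2(1-\delta)/(16\sqrt n)$.*

*(ii) For every $\epsilon\in(0,1/4]$ there is $\delta_\epsilon>0$ such that, for all $\delta<\delta_\epsilon$ and all $n$,*

$$I_n(\delta)\ge(1-3\epsilon)\,\delta\,r\Big(\frac{2\ln(1/\delta)}{n\delta}\Big).$$

*(iii) For odd $n$, $\ \liminf_{\delta\to1}I_n(\delta)/(1-\delta)\ge\alpha_n$.*

Both results are proved in the appendix. They apply in particular to the algorithms of Jansche (2007) and Ye et al. (2012), however the marginals are estimated.

## 4. The General F-measure Maximizer

In this section $m$ and $P$ are arbitrary, and $\delta=\delta(P)$.

### 4.1 A Hilbert-Space Bound

**Theorem 4.1** *The expected regret of GFM satisfies*

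$$\mathbb E R(\hat{\mathbf h})\le\frac{\min\{1,\,4(1-\delta)\}}{\sqrt n}.$$

*For $n=1$ it is at most $\delta(1-\delta)$.*

**Proof** For $\mathbf y\neq\mathbf 0$, let $\Phi(\mathbf y)\in L^2((0,\infty);\mathbb R^m)$ be the function $t\mapsto\sqrt2\,e^{-|\mathbf y|t}\,\mathbf y$. Let $\Phi(\mathbf 0)$ be a unit vector in an additional orthogonal direction. Then $F(\mathbf y,\mathbf h)=\langle\Phi(\mathbf y),\Phi(\mathbf h)\rangle$, and all these vectors have norm one.

Put $\nu=\mathbb E\Phi(\mathbf Y)$ and $\hat\nu=\frac1n\sum_j\Phi(\mathbf Y_j)$. Since $\|\nu\|\ge\langle\nu,\Phi(\mathbf h_F)\rangle=\delta$,

$$\mathbb E\|\hat\nu-\nu\|^2\le\frac{1-\delta^2}{n}\le\frac{\min\{1,2(1-\delta)\}}{n}.$$

From $\hat U(\hat{\mathbf h})\ge\hat U(\mathbf h_F)$ we obtain

$$R(\hat{\mathbf h})\le\langle\hat\nu-\nu,\ \Phi(\hat{\mathbf h})-\Phi(\mathbf h_F)\rangle.\tag{2}$$

The term with $\mathbf h_F$ has mean zero, so $\mathbb ER(\hat{\mathbf h})\le\mathbb E\|\hat\nu-\nu\|\le1/\sqrt n$.

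Among the vectors $\Phi(\mathbf h)$, the vector $\Phi(\hat{\mathbf h})$ is closest to $\hat\nu$. Hence $\|\Phi(\hat{\mathbf h})-\Phi(\mathbf h_F)\|\le2\|\hat\nu-\Phi(\mathbf h_F)\|$. By convexity, $\mathbb E\|\hat\nu-\Phi(\mathbf h_F)\|^2\le2(1-\delta)$. The Cauchy–Schwarz inequality in (2) now gives the bound $4(1-\delta)/\sqrt n$.

For $n=1$ we have $\hat{\mathbf h}=\mathbf Y_1$ and $\mathbb EU(\mathbf Y_1)=\|\nu\|^2\ge\delta^2$. ∎

### 4.2 Weak Signals

For small $\delta$, the bound $1/\sqrt n$ is informative only when $n>1/\delta^2$, whereas Corollary 2.4 asks for $n$ of order $\ln(1/\delta)/\delta$. To close this gap we compare $\hat U$ with a slightly inflated multiple of $U$, as is done in PAC-Bayesian and offset analyses (Catoni, 2007; Liang et al., 2015). Let

$$\psi(z)=e^z-1-z,\qquad\Psi(z)=\psi(z_+).$$

The function $\Psi$ is convex and nondecreasing, and $0\le\Psi\le\psi$.

**Theorem 4.2** *For every $m$, $P$, $n$ and $\lambda>0$, the random variable*

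$$Z=\max_{\mathbf h\in\{0,1\}^m}\ \frac n2\Big[\lambda\hat U(\mathbf h)-(e^\lambda-1)U(\mathbf h)\Big]$$

*satisfies*

$$\mathbb E\,\Psi(Z)\le\frac n2\,\psi(\lambda).$$

**Proof** We first treat a single function $f:\{0,1\}^m\to[0,1]$. Put

$$Z[f]=\lambda\sum_{j}f(\mathbf Y_j)-n(e^\lambda-1)\,\mathbb Ef(\mathbf Y),\qquad Z'=\lambda\sum_jf(\mathbf Y_j)-n\,\mathbb E\big(e^{\lambda f(\mathbf Y)}-1\big).$$

Convexity of the exponential gives $Z[f]\le Z'$, and $1+u\le e^u$ gives $\mathbb Ee^{Z'}\le1$. Therefore

$$\mathbb E\Psi(Z[f])\le\mathbb E\psi(Z')\le-\mathbb EZ'=n\,\mathbb E\psi(\lambda f(\mathbf Y))\le n\psi(\lambda)\,\mathbb Ef(\mathbf Y)^2.\tag{3}$$

The last step follows from the power series of $\psi$.

Next we write the functions $F(\cdot,\mathbf h)/2$ as mixtures over one common family. For $1\le i\le m$ and $t>0$, let

$$f_{i,t}(\mathbf y)=\frac{y_i\,t^2}{|\mathbf y|^2+t^2}\in[0,1].$$

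Partial fractions, with continuity for the case $s=k$, give

$$\frac2\pi\int_0^\infty\frac{t^2\,dt}{(s^2+t^2)(k^2+t^2)}=\frac1{s+k}\qquad(s,k>0).\tag{4}$$

Consequently, if $|\mathbf h|=k\ge1$, then

$$\frac12F(\mathbf y,\mathbf h)=\sum_{i:\,h_i=1}\int_0^\infty f_{i,t}(\mathbf y)\,\frac{2\,dt}{\pi(k^2+t^2)}.$$

The weights on the right have total mass one. Their density is at most $2/(\pi t^2)$, whatever $\mathbf h$ is. Since $Z[f]$ is linear in $f$, Jensen's inequality yields

$$\max_{\mathbf h\neq\mathbf 0}\Psi\big(Z[\tfrac12F(\cdot,\mathbf h)]\big)\le\sum_{i=1}^m\int_0^\infty\Psi\big(Z[f_{i,t}]\big)\,\frac{2\,dt}{\pi t^2}.\tag{5}$$

For $|\mathbf y|=s\ge1$, identity (4) with $k=s$ shows that

$$\sum_{i=1}^m\int_0^\infty f_{i,t}(\mathbf y)^2\,\frac{2\,dt}{\pi t^2}=s\cdot\frac1{2s}=\frac12.$$

By (3), the expectation of (5) is thus at most $\frac n2\psi(\lambda)(1-P(\mathbf 0))$. For the remaining prediction $\mathbf h=\mathbf 0$, inequality (3) directly gives the bound $\frac n4\psi(\lambda)P(\mathbf 0)$. Adding the two bounds completes the proof. ∎

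The last display explains why the number of parameters does not matter. Each function in the family is charged only its second moment, and every nonzero label vector contributes the same total of $1/2$.

**Theorem 4.3** *For every $\lambda>0$,*

$$\mathbb ER(\hat{\mathbf h})\le\frac{\delta\psi(\lambda)+\frac2n\ln\big(2+n\psi(\lambda)\big)}{e^\lambda-1}.\tag{6}$$

*Consequently, $G_n(\delta)\le3\sqrt{\delta\ln(e/\delta)/n}$. Moreover, with $L=\ln(1/\delta)\to\infty$ and uniformly in $n$,*

$$G_n(\delta)\le\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big)\,\delta\,r\Big(\frac{2L}{n\delta}\Big).$$

**Proof** We have $e^z\le2+2\Psi(z)$ for all $z$, because $2z\le e^z$. Theorem 4.2 therefore gives

$$\mathbb EZ\le\ln\mathbb Ee^Z\le\ln(2+n\psi(\lambda)).$$

By the definitions of $Z$ and $\hat{\mathbf h}$,

$$(e^\lambda-1)U(\hat{\mathbf h})\ge\lambda\hat U(\hat{\mathbf h})-2Z/n\ge\lambda\hat U(\mathbf h_F)-2Z/n.$$

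Taking expectations and using $\mathbb E\hat U(\mathbf h_F)=\delta$ proves (6).

For the second claim, let $L_1=\ln(e/\delta)\ge1$ and choose $\lambda$ with $\psi(\lambda)=2L_1/(n\delta)$. Then $\ln(2+n\psi(\lambda))\le\ln(4L_1/\delta)\le2L_1$, so the numerator in (6) is at most $6L_1/n$. The inequality $u-\ln(1+u)\le u^2/2$ for $u\ge0$ shows that the denominator is at least $\sqrt{2\psi(\lambda)}=2\sqrt{L_1/(n\delta)}$. The claim follows.

For the last claim, put $a=2L/(n\delta)$, $r=r(a)$ and $\lambda=-\ln(1-r)=a+r$. If $a>\ln L$, then $r\ge1-1/L$, and the trivial bound $G_n(\delta)\le\delta$ suffices. Otherwise $e^\lambda\le eL$, and

$$\psi(\lambda)=\int_0^\lambda(e^t-1)\,dt\le e^\lambda\int_0^\lambda(1-e^{-t})\,dt=e^\lambda a.$$

Hence $\ln(2+n\psi(\lambda))\le L+O(\ln L)$. The right side of (6) is then at most

$$\Big(1+O\Big(\frac{\ln L}L\Big)\Big)\,\delta\,\frac{\psi(\lambda)+a}{e^\lambda-1}.$$

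The final fraction equals $r$, since $e^\lambda-1=r/(1-r)$ and $\psi(\lambda)+a=r^2/(1-r)$. ∎

### 4.3 Strong Signals

When $\delta$ is close to one, GFM usually coincides with the label-wise majority vote. The difficulty is that dependent labels can occasionally produce an observation far from $\mathbf h_F$. From $n=5$ on, a single such observation has a negligible effect.

**Theorem 4.4** *For each fixed odd $n\ge5$, as $\delta\to1$,*

$$G_n(\delta)\le\big(\alpha_n+O((1-\delta)^{1/4})\big)(1-\delta).$$

The proof is in the appendix. The statement fails for $n=3$, as the following distribution shows.

| $\mathbf y$ | $P(\mathbf y)$ |
|---|---|
| 110 | $\delta$ |
| 001 | $1-\delta$ |

With probability $3\delta^2(1-\delta)$, the sample contains 001 exactly once. In that case $\hat U(111)=0.7>\hat U(110)$, so GFM misses the optimum and loses at least $1/5-o(1)$. Thus $G_3(\delta)\ge(3/5-o(1))(1-\delta)$, and $3/5>\alpha_3$.

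**Proof of Theorem 2.3** Part (b) combines Theorems 3.2(ii) and 4.3. Part (c) combines Theorem 3.2(iii) with Theorem 4.1 for $n=1$ and with Theorem 4.4 for $n\ge5$.

Consider the upper bound in (a). For $\delta\le1/2$, Theorem 4.3 and $G_n(\delta)\le\delta$ give $G_n\le6\omega_n$. For $\delta>1/2$ we have $\omega_n\ge(1-\delta)/(2\sqrt n)$, so Theorem 4.1 gives $G_n\le8\omega_n$.

For the lower bound, note that $\kappa(x)\le x^2$ on $[0,1/2]$, and hence $r(a)\ge\min\{1/2,\sqrt a\}$. Theorem 3.2(ii) with $\epsilon=1/4$ therefore covers all $\delta$ below a universal constant. Theorem 3.2(i) covers the remaining $\delta$, because $\omega_n\le(1-\delta)/\sqrt n$. ∎

## 5. Application to Multi-Label Classification

Waegeman et al. (2014) run GFM on samples from a probabilistic classifier chain, and observe that about a hundred samples are often enough. Our bounds apply directly, with $P$ the conditional distribution of the fitted model. An expected regret of at most $\epsilon$ under that model is reached with $\lceil1/\epsilon^2\rceil$ samples, however long the chain is. The bounds in Theorems 4.1 and 4.3 also hold if predictions are restricted to a feasible set and $\delta$ denotes the best utility in that set.

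In instance-based learning, the observations come from slightly different distributions. This adds a bias term but no dependence on $m$.

**Corollary 5.1** *Suppose that $\mathbb E[F(\mathbf Y,\mathbf h)\mid\mathbf X=\mathbf x]$ is $B$-Lipschitz in $\mathbf x$ for every $\mathbf h$. From an i.i.d. training set, select $n$ examples using only the inputs, and apply GFM to their labels. Given the inputs, the expected regret at a query $\mathbf x$ is at most $1/\sqrt n+2BD$, where $D$ is the average distance from $\mathbf x$ to the selected inputs.*

**Proof** The selected label vectors are conditionally independent. The variance bound $1/n$ in Theorem 4.1 needs only independence, so the expected regret under their average distribution is at most $1/\sqrt n$. For every $\mathbf h$, the utility under this average differs from the utility at $\mathbf x$ by at most $BD$. ∎

## 6. Discussion

The worst-case statistical cost of F-measure maximization is governed by the signal strength. Although GFM estimates quadratically many parameters, no method that assumes independence improves on it by more than a constant factor. For weak signals, even that factor tends to one.

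The proof of Theorem 4.2 extends to $F_\beta=(1+\beta^2)\sum_iy_ih_i/(\beta^2|\mathbf y|+|\mathbf h|)$. Replacing $|\mathbf y|$ by $\beta^2|\mathbf y|$ in $f_{i,t}$ gives the inequality with the factor $n/(1+\beta^2)$ in $Z$ and with $n\psi(\lambda)/(2\beta^2)$ on the right.

Some deterioration as $\beta\to0$ is unavoidable, because precision admits no vanishing bound free of $m$. To see this, hide one label of marginal $3/4$ uniformly among independent labels of marginal $1/4$. After $n$ observations, each position has posterior probability at most $9^n/m$. The regret in precision therefore tends to at least $1/2$ as $m\to\infty$.

Our comparison has three limits. It concerns the worst case over all numbers of labels, so exploiting independence may still help on a particular distribution. It concerns estimation by counting, and does not cover parametric models fitted to the entries of $\Delta$. Finally, for intermediate $\delta$ we have determined the two regrets only up to constants.

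## Proofs of Theorems

**Lemma 3.1** *If $b<\tau\mu$ and $g\in(0,\tau)$ satisfies (1), then $I_n(\delta)\ge2g$.*

**Proof** We begin with the approximation of Lewis (1995). Consider a product distribution with marginals $p_i$ and $s=\sum_ip_i>0$, and put

$$\bar U(\mathbf h)=\frac{2\sum_ih_ip_i}{s+|\mathbf h|}.$$

For every $\mathbf y$ and $\mathbf h$, including the zero vectors,

$$F(\mathbf y,\mathbf h)-\frac{2\sum_iy_ih_i}{s+|\mathbf h|}=F(\mathbf y,\mathbf h)\,\frac{s-|\mathbf y|}{s+|\mathbf h|}.$$

Since $|\mathbf Y|$ has mean $s$ and variance at most $s$, we obtain

$$|U(\mathbf h)-\bar U(\mathbf h)|\le1/\sqrt s.\tag{7}$$

Also, for every $t$,

$$\bar U(\mathbf h)-2t=\frac{2D_t(\mathbf h)}{s+|\mathbf h|},\qquad D_t(\mathbf h)=\sum_ih_i(p_i-t)-ts.\tag{8}$$

*The distributions.* Let $c=(\tau\mu-b)/(1-\delta)>0$, so that $2c+\mu=(\mu-2b)/(1-\delta)$. We let $M\to\infty$ with all other parameters fixed.

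Take $M$ *uncertain* labels. Exactly $K=\lfloor(M+1)w\rfloor$ of them have marginal $p$, and the others have marginal $q$. Add $\lceil2cM\rceil$ further labels, the $j$-th having marginal $\min\{1,(C-j+1)_+\}$. These marginals sum to $C$, where $C\in[0,2cM]$ is still to be chosen. All labels are independent.

We have $s=C+\mu M+O(1)$, so $s+|\mathbf h|$ is of order $M$ uniformly in $\mathbf h$. Moreover,

$$\max_{\mathbf h}D_\tau(\mathbf h)=(1-\tau)C+bM-\tau s+O(1)=(1-\delta)(C-cM)+O(1).$$

At $C=cM\pm M^{2/3}$, equation (8) shows that $\max_{\mathbf h}\bar U(\mathbf h)-\delta$ has the corresponding sign and is of order $M^{-1/3}$. This dominates the error (7). As $\delta(P)$ is continuous in $C$, some $C=cM+O(M^{2/3})$ gives $\delta(P)=\delta$ exactly. Fix this $C$. By symmetry, it works for every placement of the $K$ labels of marginal $p$.

*The performance of a rule.* Fix a rule, let $\mathbf h$ be its output, and put $t=\tau-g$. Suppose first that the marginals $\Theta_1,\dots,\Theta_M$ of the uncertain labels are independent copies of $\Theta$. Given the sample and the randomness of the rule, $\mathbf h$ is fixed, and the $\Theta_i$ are independent with means $\hat\Theta_i$. Unconditionally, the $\hat\Theta_i$ are independent copies of $\hat\Theta$. Two applications of Hoeffding's inequality give

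$$\sum_{i\le M}h_i(\Theta_i-t)\le\sum_{i\le M}(\hat\Theta_i-t)_++M^{2/3}\le M\,\mathbb E(\hat\Theta-t)_++2M^{2/3},\tag{9}$$

except with probability $2\exp(-2M^{1/3})$.

Now condition on exactly $K$ of the $\Theta_i$ being equal to $p$. This event has probability at least $1/(M+1)$, because $K$ is a mode of $\mathrm{Bin}(M,w)$. Hence (9) also holds with probability $1-o(1)$ under a uniformly random placement.

The further labels contribute at most $(1-t)C$ to $\sum_ih_i(p_i-t)$. On the event (9), therefore,

$$\begin{aligned}\frac{D_t(\mathbf h)}M&\le c(1-2t)-t\mu+\mathbb E(\hat\Theta-t)_++o(1)\\&=-b+g(2c+\mu)+\mathbb E(\hat\Theta-t)_++o(1).\end{aligned}$$

By (1), this is at most $o(1)$. Equations (7) and (8) then give $U(\mathbf h)\le\delta-2g+o(1)$. All error terms are uniform over rules, and the regret is nonnegative when (9) fails. So for every rule, some placement has expected regret at least $2g-o(1)$. Let $M\to\infty$. ∎

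**Theorem 3.2** *The quantity $I_n(\delta)$ satisfies the lower bounds (i), (ii) and (iii) of Section 3.*

**Proof** In each case we verify the conditions of Lemma 3.1, with $\tau=\delta/2$.

*(i)* Choose

$$d=\frac{\tau^2}{2\sqrt n},\qquad p=\tau+d,\qquad q=\tau-d,\qquad w=\frac12,\qquad g=\frac{(1-\delta)d}4.$$

Then $\mu=\tau$ and $b=d/2<\tau\mu$. Let $V$ be the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,q)$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $4d^2/(q(1-q))\le16d^2/\tau$. By Pinsker's inequality, $V\le\sqrt{2\tau^3}\le1/2$.

Since $\mathbb E(\hat\Theta-\tau)_+=dV/2\le d/4$, the left side of (1) is at most

$$\frac{\tau d}4+g+\frac d4=\frac d4(2-\tau)\le b.$$

Hence $I_n(\delta)\ge2g=\delta^2(1-\delta)/(16\sqrt n)$.

*(ii)* Put $L=\ln(1/\delta)$, $a=L/(n\tau)$ and $r=r(a)$. Choose

$$d=(1-\epsilon)r\tau,\qquad p=\tau+\epsilon d,\qquad q=p-d,\qquad w=q/\epsilon,\qquad g=(1-2\epsilon)d.$$

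Below, $\delta$ is taken small in terms of $\epsilon$ only. We then have $\epsilon\tau\le q<\tau$, $p\le2\tau\le1/2$ and $w\le1/2$. Also $\mu=q(1+d/\epsilon)$ and $b=qd<\tau\mu$.

The first term of (1) is at most

$$\frac{g\mu}{1-\delta}=b\,\frac{(1-2\epsilon)(1+d/\epsilon)}{1-\delta}\le(1-\epsilon)b.$$

For the second term, let $W=\Pr(\Theta=p\mid T)$. Then $\hat\Theta=q+dW$ and $\tau-g=q+\epsilon d$. Thus

$$\mathbb E(\hat\Theta-\tau+g)_+\le d\,\mathbb E\big[W\,\mathbf 1\{W>\epsilon\}\big]=\frac b\epsilon\Pr(W>\epsilon\mid\Theta=p).$$

It remains to show that the last probability is at most $\epsilon^2$.

Let $\Lambda$ be the likelihood ratio of $\mathrm{Bin}(n,p)$ to $\mathrm{Bin}(n,q)$ at $T$. Since $W\le2w\Lambda\le\delta\Lambda/\epsilon$, the event $W>\epsilon$ implies

$$\ln\Lambda>L+2\ln\epsilon.\tag{10}$$

The series for $\kappa$ gives $d^2\le2\tau^2a$ and

$$p\,\kappa(d/p)\le\tau\kappa(d/\tau)\le(1-\epsilon)^2\tau a.$$

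Furthermore, $p\ln(p/q)=d+p\kappa(d/p)$ and $(1-p)\ln\frac{1-p}{1-q}\le-d+2d^2$. Given $\Theta=p$, we therefore have

$$\mathbb E\ln\Lambda\le n\big(p\kappa(d/p)+2d^2\big)\le\big((1-\epsilon)^2+2\delta\big)L$$

and

$$\operatorname{Var}(\ln\Lambda)=np(1-p)\ln^2\Big(1+\frac d{q(1-p)}\Big)\le\frac{npd^2}{q^2(1-p)}\le\frac{8L}{\epsilon^2}.$$

For small $\delta$, the threshold in (10) exceeds the mean by at least $\epsilon L$. By Chebyshev's inequality, (10) has conditional probability at most $8/(\epsilon^4L)$. This is below $\epsilon^2$ for small $\delta$, uniformly in $n$. Hence (1) holds, and

$$I_n(\delta)\ge2g=(1-\epsilon)(1-2\epsilon)\delta r\ge(1-3\epsilon)\delta r.$$

*(iii)* Fix $q\in(0,1/2)$ and $0<\gamma<(1-2q)e_n(q)/q$. Choose $p=1-q$, $w=1/2$ and $g=\gamma(1-\delta)/2$. As $\delta\to1$,

$$b\to\frac{1-2q}4,\qquad\tau\mu\to\frac14,\qquad\mu-2b\to q.$$

In particular, eventually $q<\tau$ and $b<\tau\mu$. Since $\hat\Theta>1/2$ exactly when $T>n/2$,

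$$\mathbb E(\hat\Theta-\tfrac12)_+=\mathbb E\big[(\Theta-\tfrac12)\mathbf 1\{T>n/2\}\big]=\frac{(1-2q)(1-2e_n(q))}4.$$

The left side of (1) minus its right side therefore tends to $\frac12\big(\gamma q-(1-2q)e_n(q)\big)<0$. Thus $I_n(\delta)\ge\gamma(1-\delta)$ for $\delta$ close to one. Take the supremum over $\gamma$ and $q$. ∎

**Theorem 4.4** *For fixed odd $n\ge5$ and $\delta\to1$, $\ G_n(\delta)\le(\alpha_n+O((1-\delta)^{1/4}))(1-\delta)$.*

**Proof** Put $\rho=1-\delta$, $\epsilon=\rho^{1/4}$ and $\ell=1-F$. Constants in $O(\cdot)$ depend only on $n$.

We first show that, for all $\mathbf y,\mathbf u,\mathbf v$,

$$|F(\mathbf y,\mathbf u)-F(\mathbf y,\mathbf v)|\le\frac{4\ell(\mathbf u,\mathbf v)}{1+3\ell(\mathbf u,\mathbf v)}\le4\ell(\mathbf u,\mathbf v)-3\ell(\mathbf u,\mathbf v)^2.\tag{11}$$

Let $J=F/(2-F)$ be the Jaccard index. The function $1-J=2\ell/(1+\ell)$ is a metric (Levandowsky and Winter, 1971). Hence $|J(\mathbf y,\mathbf u)-J(\mathbf y,\mathbf v)|\le1-J(\mathbf u,\mathbf v)$. The map $x\mapsto2x/(1+x)$ takes $J$ to $F$ and is increasing and subadditive, which gives the first inequality. The second follows from $\ell\le1$.

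Call $\mathbf y$ *typical* if $\ell(\mathbf y,\mathbf h_F)\le\epsilon$. By Markov's inequality, an observation is atypical with probability at most $\rho^{3/4}$.

*Samples containing an atypical observation.* Write $\hat\ell=\ell(\hat{\mathbf h},\mathbf h_F)$ and $\ell_j=\ell(\mathbf Y_j,\mathbf h_F)$. By (11), $F(\mathbf Y_j,\hat{\mathbf h})\le1-\hat\ell+4\ell_j$. Together with a second use of (11), this gives

$$F(\mathbf Y_j,\mathbf h_F)-F(\mathbf Y_j,\hat{\mathbf h})\ge\max\big\{\hat\ell-5\ell_j,\ 3\hat\ell^2-4\hat\ell\big\}.\tag{12}$$

The left sides sum to at most zero. Use the first bound for $j<n$ and the second for $j=n$. Since $n-1\ge4$, we obtain

$$3\hat\ell^2\le5\sum_{j<n}\ell_j.$$

The right side is independent of $\mathbf Y_n$ and has mean $O(\rho)$. Also $R(\hat{\mathbf h})\le4\hat\ell$ by (11). Hence $\mathbb E[R(\hat{\mathbf h})\mid\mathbf Y_n]=O(\sqrt\rho)$, and the same holds for every other index. Samples containing an atypical observation thus contribute $O(\rho^{5/4})$ to the expected regret.

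*Typical samples.* If $\mathbf h_F=\mathbf 0$, a typical sample consists of zero vectors, and its regret is zero. So let $k=|\mathbf h_F|\ge1$. Write $d_H$ for the Hamming distance, so that $\ell(\mathbf u,\mathbf v)=d_H(\mathbf u,\mathbf v)/(|\mathbf u|+|\mathbf v|)$.

Summing the first bound in (12) over all $j$ gives $\hat\ell\le5\epsilon$. Therefore $\hat{\mathbf h}$, all typical vectors, and the label-wise majority $\mathbf h_M$ of the sample lie within Hamming distance $O(\epsilon)k$ of $\mathbf h_F$. For any $\mathbf y,\mathbf u,\mathbf v$ in this neighborhood,

$$\begin{aligned}F(\mathbf y,\mathbf v)-F(\mathbf y,\mathbf u)&=\frac{d_H(\mathbf y,\mathbf u)-d_H(\mathbf y,\mathbf v)}{|\mathbf y|+|\mathbf u|}+\frac{d_H(\mathbf y,\mathbf v)\,(|\mathbf v|-|\mathbf u|)}{(|\mathbf y|+|\mathbf u|)(|\mathbf y|+|\mathbf v|)}\\&=\frac{d_H(\mathbf y,\mathbf u)-d_H(\mathbf y,\mathbf v)+O(\epsilon)\,d_H(\mathbf u,\mathbf v)}{2k}.\end{aligned}\tag{13}$$

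Average (13) over the sample with $\mathbf v=\mathbf h_M$ and $\mathbf u=\hat{\mathbf h}$. Since $n$ is odd, every majority has a margin of at least one vote. Hence

$$0\ge\hat U(\mathbf h_M)-\hat U(\hat{\mathbf h})\ge\Big(\frac1n-O(\epsilon)\Big)\frac{d_H(\hat{\mathbf h},\mathbf h_M)}{2k}.$$

For small $\rho$, this forces $\hat{\mathbf h}=\mathbf h_M$.

Let $Q$ be the law of $\mathbf Y$ given that it is typical, and put $q_i=Q(Y_i\ne h_{F,i})$. To evaluate $R(\mathbf h_M)$, use (13) for typical $\mathbf y$. By (11), atypical $\mathbf y$ contribute at most $4\rho^{3/4}d_H(\mathbf h_M,\mathbf h_F)/k$. It follows that

$$R(\mathbf h_M)\le\frac1{2k}\sum_{i:\ h_{M,i}\ne h_{F,i}}\big(1-2q_i+O(\epsilon)\big).$$

Given that the sample is typical, its members are independent with law $Q$. Index $i$ then appears in the sum with probability $e_n(q_i)$. For all $q\in[0,1]$ we have $e_n(q)\le2q$ and $(1-2q)e_n(q)\le\alpha_nq$. The conditional expected regret is therefore at most

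$$(\alpha_n+O(\epsilon))\,\frac{\sum_iq_i}{2k}.$$

Finally,

$$\frac{\sum_iq_i}{2k}=\frac{\mathbb E_Q\,d_H(\mathbf Y,\mathbf h_F)}{2k}\le(1+O(\epsilon))\,\mathbb E_Q\,\ell(\mathbf Y,\mathbf h_F)\le(1+O(\epsilon))\rho.$$

Adding the contribution $O(\rho^{5/4})$ of the other samples proves the theorem. ∎
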